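\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Local Stabilization for a Cascaded Nonlinear ODE-Wave Equation beyond the Linear Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the local exponential stabilization of a smooth nonlinear ordinary differential equation (ODE) driven by the displacements and, affinely, by the velocities at both ends of a boundary controlled wave equation. The linearization need not be stabilizable. The goal is a bound $M\|\cX(0)\|^{\alpha}e^{-\gamma t}$ on the energy norm of the state $\cX(t)$. For every $k$ we give an explicit Hautus test of order $k$ that is necessary for any exponent $\alpha>1/(k+1)$. It is sufficient for $\alpha=1/k$ under a parity condition. That condition holds for odd systems, for driftless systems, and whenever the real nonnegative eigenvalues pass the linear test. For $\alpha=1/2$ no parity condition is needed: the test of order two, together with a sign change of certain explicit functions of frequency, is necessary and sufficient. The controllers consist of a boundary damper and a sampled, possibly discontinuous, feedback. If the linearized ODE is observable, the same exponents are obtained from three measurements in the presence of matched internal uncertainty and external disturbance.
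\end{abstract}

\section{Introduction}

A mechanism actuated through a long shaft or cable, such as a drill bit, is naturally described by an ordinary differential equation (ODE) in cascade with a partial differential equation (PDE) of wave type. For a linear ODE attached to one end of a string, a stabilizing controller was obtained by backstepping in \cite{Krstic}. Predictor feedback extends this to nonlinear ODEs \cite{BK,Cai}, provided that the ODE is driven by a single boundary value and that a stabilizing feedback for it is already known. When the ODE is attached to both ends, one travelling wave acts on it at several different times, and its future can no longer be predicted independently of future inputs. Ponomarev \cite{Ponomarev} treated nonlinear systems with several input delays, assuming a linearly bounded stabilizing feedback and a quadratically bounded Lyapunov function for a transformed system. Controllability of driftless systems with delays was studied in \cite{CLM}.

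A second line of work concerns disturbances entering with the control. Feng and Guo \cite{FG} introduced an infinite-dimensional disturbance estimator for a wave equation. The method was developed in \cite{ZW} and has recently been extended to abstract boundary control systems \cite{HP}. Mei and Tang \cite{MT} applied it to a linear ODE-wave cascade with four interconnections. In these papers the nominal plant is linear and stabilizable.

Here we take the cascade of \cite{MT} and let the ODE and all four interconnections be nonlinear:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot X(t)=a_0(X(t),q(t))+a_1(X(t),q(t))w_t(0,t)+a_2(X(t),q(t))w_t(1,t),\\
q(t)=(q_1(t),q_2(t))=(w(0,t),w(1,t)),\\
w_{tt}(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\
w_x(0,t)=0,\quad w_x(1,t)=u(t)+F(t),\\
y_{\rm out}(t)=\{w_t(0,t),\,w(1,t),\,CX(t)\}.
\end{array}\right.
\end{equation}
The maps $a_0,a_1,a_2:\R^{n+2}\to\R^n$ are $C^\infty$, with $a_0(0)=0$, and $u$ is the scalar control. The total disturbance is $F(t)=f(w(\cdot,t),w_t(\cdot,t))+d(t)$, where $f$ and $d$ are unknown. The state $\cX=(X,w,w_t)$ lies in $\R^n\times\mathbb H$, with $\mathbb H=H^1(0,1)\times L^2(0,1)$. The linearization at the origin is the system of \cite{MT}, with
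\[
A=\partial_Xa_0(0),\quad B_1=\partial_{q_1}a_0(0),\quad B_2=a_1(0),\quad B_3=\partial_{q_2}a_0(0),\quad B_4=a_2(0).
\]
The controllability assumption made there concerns the pair $(A,b)$, where
\[
b=AB_2+B_1+(\cosh A)(AB_4+B_3).
\]

We ask when (\ref{plant}) can be stabilized if this linear test fails. For $0<\alpha\le1$, we call the cascade \emph{$\alpha$-stabilizable} if there are $M,\gamma>0$ such that, for $F=0$, every sufficiently small initial state admits a control $u\in L^2_{\rm loc}$ with
\begin{equation}\label{goal}
\|\cX(t)\|\le M\|\cX(0)\|^{\alpha}e^{-\gamma t},\quad t\ge0.
\end{equation}
Open-loop controls are allowed in this definition, so our necessary conditions apply to every kind of controller. Our sufficient conditions are proved by feedback. The contributions are the following.

1) We define subspaces $V_1\subset V_2\subset\cdots\subset\R^n$, each computed from finitely many Taylor coefficients. For every cascade (\ref{plant}), $\alpha$-stabilizability with $\alpha>1/(k+1)$ forces $A$ to be Hurwitz on $\R^n/V_k$. For $k=1$ this is stabilizability of $(A,b)$.

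2) Under the parity condition (P$_k$) of Section 2, the same test is sufficient for $\alpha=1/k$. The condition holds for all $k$ if the ODE is odd, if $a_0\equiv0$, or if ${\rm rank}(\lambda I-A,b)=n$ for all real $\lambda\ge0$. For these classes we obtain a necessary and sufficient condition, together with the best exponent.

3) For every cascade (\ref{plant}), with no parity condition, we characterize $1/2$-stabilizability. The criterion combines the test on $V_2$ with a sign condition in the frequency domain. For instance, for $\lambda\ge0$, the cascade with $\dot X=\lambda X+w(1,t)^2-c\,w(0,t)^2$ is $1/2$-stabilizable exactly when $\sinh^2(\lambda/2)<c<\cosh^2(\lambda/2)$.

4) If $(A,C)$ is observable, the exponents in 2) and 3) are attained by output feedback, for every continuous $f$ and every $d\in L^2_{\rm loc}$.

Several ideas come from earlier work in nonlinear control. Parity conditions on Lie brackets are classical for small-time controllability of ODEs; see \cite{Sussmann} and, for recent results, \cite{BM26}. Power series expansions combined with the rotation of uncontrollable modes were used for the Korteweg-de Vries equation in \cite{CC}. Time-varying feedbacks based on a quadratic approximation were built in \cite{CR}, and sampled feedbacks for driftless ODEs in \cite{MS}. We also use nonsingular controls and time reversal \cite{Coron,Sontag}, and the cone argument for positive controls \cite{Brammer}. Our sign condition is related to the frequency test of periodic control \cite{BFG} and to quadratic obstructions to controllability \cite{BM18}. The results on ODEs with several inputs do not apply to (\ref{plant}), because $q_1$ and $q_2$ cannot be chosen independently.

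Section 2 introduces the tests, constructs the state feedback and proves necessity. Section 3 treats output feedback under disturbance. Section 4 indicates what remains open.

\section{Stabilization without disturbance ($F(t)=0$)}

Since (\ref{goal}) is a local property, we cut off the $a_i$ away from the origin and assume that they have compact support. The finite energy solutions of the wave part are $w(x,t)=\frac12[v(t+x)+v(t-x)]$ with $v\in H^1_{\rm loc}[-1,\infty)$. The norm of $(w,w_t)$ at time $t$ is equivalent to $\|v\|_{H^1(t-1,t+1)}$. With $\xi=v'$ we have
\begin{equation}\label{traces}
w_t(0,t)=\xi(t),\qquad w_t(1,t)\pm w_x(1,t)=\xi(t\pm1).
\end{equation}
Choosing $u$ is therefore the same as choosing $\xi$ on $(1,\infty)$. Put $Z=(X,q_1,q_2)$ and
\[
g_0=(a_0,0,0),\qquad g_1=(a_1,1,0),\qquad g_2=(a_2,0,1).
\]
Then
\begin{equation}\label{Z}
\dot Z=g_0(Z)+\xi(t)g_1(Z)+\tfrac12[\xi(t-1)+\xi(t+1)]g_2(Z).
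\end{equation}
We identify $\R^n$ with $\R^n\times\{0\}$. Let $\varphi_t$ be the flow of $g_0$ and let $\cA=g_0'(0)$. The matrices $\cA$ and $A$ have the same spectral subspace $E_s\subset\R^n$ for the eigenvalues with negative real part. Let $W_s$ be the smooth local stable manifold of $g_0$ tangent to $E_s$.

States in which the string is constant and motionless correspond to the points of $\cR=\{Z:q_1=q_2\}$. A \emph{maneuver of duration $T\ge2$} is a function $\xi\in L^2(\R)$ supported in $[1,T-1]$. It starts and ends with the string at rest. Let $\Phi_\xi$ be the corresponding flow map of (\ref{Z}) from time $0$ to time $T$. This map preserves $\cR$ and is jointly smooth in $\xi$ and the initial point. Maneuvers can be concatenated, and can be prolonged by waiting.

We now state the tests. Write $[Y,\widetilde Y]=\widetilde Y'Y-Y'\widetilde Y$ and $DY=[g_0,Y]$. All brackets of $g_0,g_1,g_2$ take values in $\R^n$. Set $V_1={\rm span}\{A^rb:r\ge0\}$. Let $V_2$ be spanned by $V_1$ and the vectors
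\begin{equation}\label{V2}
\begin{gathered}
{}[D^rg_1,D^sg_1](0),\qquad [D^rg_2,D^sg_2](0),\\
[D^rg_1,D^sg_2](0)+e^{-A}[D^rg_2,D^sg_1](0),\qquad r,s\ge0.
\end{gathered}
\end{equation}
For $j\ge3$, let $V_j$ be spanned by $V_{j-1}$ and the values at $0$ of all brackets of $j$ fields taken from $\{D^rg_1,D^rg_2:r\ge0\}$. We shall see that these spaces are $A$-invariant. Consider the conditions

\medskip
\noindent{\bf (H$_k$)} $V_k+E_s=\R^n$, that is, $A$ is Hurwitz on $\R^n/V_k$.

\smallskip
\noindent{\bf (P$_k$)} Either $a_0\equiv0$, or for each even $j$ with $2\le j\le k$, the map induced by $A$ on $V_j/V_{j-1}$ has no eigenvalue in $[0,\infty)$.

\medskip
For the sign condition, write the ODE as $\dot X=a(W)$ with $W=(X,q_1,q_2,\dot q_1,\dot q_2)$. Let $a^{(2)}=\frac12a''(0)$, extended to a complex bilinear map. The linear response of $W$ to $v=e^{st}$ has amplitude
\[
\Gamma(s)=\big((sI-A)^{-1}[B_1+sB_2+(B_3+sB_4)\cosh s],\ 1,\ \cosh s,\ s,\ s\cosh s\big).
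\]
Call a real row vector $\ell\ne0$ \emph{critical} if $\ell b=0$ and $\ell A=\lambda\ell$ for some $\lambda\ge0$. For such $\ell$ define the real even function
\[
\Pi_\ell(\omega)=\ell\,a^{(2)}\big(\Gamma(s),\overline{\Gamma(s)}\big),\qquad s=\lambda/2+i\omega\notin\sigma(A).
\]

\noindent{\bf (S)} For every critical $\ell$, the function $\Pi_\ell$ takes both positive and negative values.

\medskip
Suppose that $W$ and $v$ come from an exponentially decaying solution of the linearized cascade with zero initial state. Their Laplace transforms satisfy $\widehat W=\Gamma\widehat v$, so Plancherel's theorem gives
\begin{equation}\label{planch}
\int_0^\infty e^{-\lambda t}\ell\,a^{(2)}(W,W)\,dt=\frac1{2\pi}\int_\R\Pi_\ell(\omega)\,|\widehat v(\lambda/2+i\omega)|^2d\omega.
\end{equation}

To connect the spaces $V_j$ with the dynamics, put $Y^t=(\varphi_{-t})_*Y$ and
\[
G^t=g_1^t+\tfrac12(g_2^{t-1}+g_2^{t+1}),\qquad R(s,t)=[g_1^s,g_2^t]+[g_2^{s+1},g_1^{t+1}].
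\]
With all times ranging over $\R$, let $\fL_1$ be the span of the fields $G^t$. Let $\fL_2$ be the span of $[g_1^s,g_1^t]$, $[g_2^s,g_2^t]$ and $R(s,t)$. For $j\ge3$, let $\fL_j$ be the span of all brackets of $j$ fields of the form $g_1^t$ or $g_2^t$. The terms of $[G^s,G^t]$ that contain both $g_1$ and $g_2$ add up to $\frac12[R(s,t-1)-R(t,s-1)]$. Hence $[\fL_i,\fL_j]\subset\fL_{i+j}$ for all $i,j$. Each $\fL_j$ consists of fields with values in $\cR$ and is invariant under $Y\mapsto Y^t$. Since $Y^t(0)=e^{-t\cA}Y(0)$, the spaces
\[
\cV_0=\{0\},\qquad\cV_j=\fL_1(0)+\dots+\fL_j(0)
\]
are $\cA$-invariant. Moreover,
\begin{equation}\label{VV}
\cV_j=V_j\oplus\R\,G^0(0),\qquad j\ge1.
\end{equation}
Indeed, $G^0(0)=g_1(0)+(\cosh\cA)g_2(0)$ has $q$-component $(1,1)$, and $\cA G^0(0)=b$. This proves the case $j=1$. Next, because $g_0(0)=0$, the operator $D$ acts on the finite-dimensional space of Taylor polynomials of vector fields of any fixed degree, and there $Y^t=e^{tD}Y$. Expanding the generators of $\fL_j(0)$ in powers of the times gives exactly the generators listed for $V_j$. In particular, $V_j$ is $A$-invariant, and (H$_k$) is equivalent to $\cV_k+E_s=\cR$.

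We study small maneuvers through their expansions in an amplitude $\ep$. Let $J_k$ be the Euclidean space of jets $\zeta(\ep)=\sum_{j=1}^k\ep^j\zeta_j$, $\zeta_j\in\R^{n+2}$, with all computations made modulo $\ep^{k+1}$. A \emph{formal maneuver} is a polynomial $\xi(\ep)=\sum_{j=1}^k\ep^j\xi_j$ whose coefficients are maneuvers of a common duration $T$. Taylor expansion of $\Phi_{\xi(\ep)}(\zeta(\ep))$ defines a diffeomorphism $\Phi_\xi$ of $J_k$, and $\varphi_t$ acts on $J_k$ in the same way. Terms of top order propagate linearly:
\begin{equation}\label{top}
\Phi_\xi(\zeta+\ep^ky)=\Phi_\xi(\zeta)+\ep^ke^{T\cA}y.
\end{equation}
We write $\cE_k(\xi)=\Phi_\xi(0)$ for the endpoint. We write $\Delta_c$ for the substitution $\ep\mapsto c\ep$, both in jets and in formal maneuvers.

A smooth vector field $Y$ and an integer $j\ge1$ define the field $\ep^jY:\zeta\mapsto\ep^jY(\zeta(\ep))$ on $J_k$. Since $[\ep^iY,\ep^j\widetilde Y]=\ep^{i+j}[Y,\widetilde Y]$, these fields span a finite-dimensional nilpotent Lie algebra. It contains the subalgebra
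\[
\mathfrak h_k={\rm span}\{\ep^jY:\ Y\in\fL_i,\ 1\le i\le j\le k\}.
\]
Let $\cO_k$ be the orbit of $0$ under the group generated by $\mathfrak h_k$. Its elements have all their coefficients in $\cR$.

Give the coordinates of $\zeta_j$ the weight $j$. The fields $\ep^jY$ strictly lower weighted degrees, so the group acts unipotently on the polynomials of weighted degree at most $k$. Evaluation embeds $J_k$ equivariantly in the dual of this space. By the Chevalley-Rosenlicht theorem \cite[Theorem 3.1.4]{CG}, orbits of a connected unipotent linear group are closed embedded submanifolds. Thus $\cO_k$ is a closed submanifold of $J_k$, and
\begin{equation}\label{tangent}
T_0\cO_k=\ep\cV_1\oplus\dots\oplus\ep^k\cV_k.
\end{equation}
The maps $\varphi_t$ and $\Delta_c$, $c\ne0$, fix $0$ and preserve $\mathfrak h_k$, so they preserve $\cO_k$. Translations by $\ep^k\cV_k$ also preserve $\cO_k$, since $\ep^kY$ is the constant field $\ep^kY(0)$.

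The first two theorems show that $\cO_k$ describes what the string can do to the ODE up to order $k$.

\begin{theorem}\label{inv}
Every formal maneuver $\xi$ satisfies $\Phi_\xi(\cO_k)=\cO_k$.
\end{theorem}
\begin{proof}
The map $\varphi_{-T}\circ\Phi_\xi$ is the flow on $J_k$ of the time-dependent field
\[
Y(t)=\xi(t)g_1^t+\tfrac12[\xi(t-1)+\xi(t+1)]g_2^t.
\]
In a nilpotent Lie algebra the Magnus expansion \cite{Magnus} terminates. The flow therefore equals $\exp(\Omega_1+\dots+\Omega_k)$, where $\Omega_j$ is a linear combination of integrals of brackets of $j$ values of $Y$, and
\[
\Omega_1=\int Y(t)\,dt=\int\xi(t)G^t\,dt,\qquad\Omega_2=\frac12\iint_{s<t}[Y(s),Y(t)]\,ds\,dt.
\]
Since $\xi$ is divisible by $\ep$, we have $\Omega_j\in\mathfrak h_k$ for $j\ne2$. The terms of $\Omega_2$ involving only $g_1$, or only $g_2$, also lie in $\mathfrak h_k$. The remaining part is
\[
\frac14\iint{\rm sgn}(t-s)\,\xi(s)[\xi(t+1)+\xi(t-1)]\,[g_1^s,g_2^t]\,ds\,dt.
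\]
In the term containing $\xi(t-1)$, replace $(s,t)$ by $(t+1,s+1)$. The expression becomes
\[
\frac14\iint{\rm sgn}(t-s)\,\xi(s)\xi(t+1)R(s,t)\,ds\,dt\in\mathfrak h_k.
\]
Hence $\varphi_{-T}\circ\Phi_\xi$ preserves $\cO_k$, and so does $\Phi_\xi$.
\end{proof}

A formal maneuver $\xi$ is called \emph{$k$-regular} if $d\cE_k(\xi)$ maps onto $T_{\cE_k(\xi)}\cO_k$.

\begin{theorem}\label{reg}
There are arbitrarily small $k$-regular formal maneuvers of duration $7$.
\end{theorem}
\begin{proof}
Suppose that some ball about $0$ contains none. Let $\bar\xi$ maximize the rank of $d\cE_k$ over a smaller open ball about $0$. The rank is constant near $\bar\xi$. So, for $\xi$ in an open neighborhood $\mathcal U$ of $\bar\xi$, we can choose a unit vector $\psi_\xi\in T_{\cE_k(\xi)}\cO_k$ that is orthogonal to the range of $d\cE_k(\xi)$ and continuous in $\xi$. Let $\zeta(t)\in J_k$ be the trajectory from $0$, and let $\psi(t)$ solve the adjoint variational equation with $\psi(7)=\psi_\xi$.

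For a tuple $\bY=(Y_0,\dots,Y_6)$ of smooth fields on $J_k$, define
\[
\sigma_{\bY}(\theta,\xi)=\sum_{l=0}^6\big\langle\psi(l+\theta),Y_l(\zeta(l+\theta))\big\rangle,\qquad\theta\in[0,1],\ \xi\in\mathcal U.
\]
This function is continuous. Let $\mathfrak N$ be the linear space of tuples with $\sigma_{\bY}\equiv0$. Brackets and $D$ act on tuples componentwise, and $Y^{[l]}$ denotes the tuple with $Y$ in place $l$ and zeros elsewhere. Put
\[
\bG_m=\tfrac12g_2^{[m-1]}+g_1^{[m]}+\tfrac12g_2^{[m+1]},\qquad m=1,\dots,5.
\]
Varying $\xi_j$ on $[m,m+1]$ and using the orthogonality of $\psi_\xi$, we find $\ep^j\bG_m\in\mathfrak N$ for $1\le j\le k$. Also, for almost every $\theta$,
\begin{equation}\label{switch}
\partial_\theta\sigma_{\bY}=\sigma_{D\bY}+\sum_{m=1}^5\sum_{j=1}^k\xi_j(m+\theta)\,\sigma_{[\ep^j\bG_m,\bY]}.
\end{equation}
Let $\bY\in\mathfrak N$, $\xi\in\mathcal U$ and $\theta\in(0,1)$. Replace each $\xi_j$ by an arbitrary constant $c_{mj}$ on a short interval around each point $m+\theta$. For short intervals the result stays in $\mathcal U$, and (\ref{switch}) holds at $\theta$. Shrinking the intervals gives
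\[
\sigma_{D\bY}(\theta,\xi)+\sum_{m,j}c_{mj}\,\sigma_{[\ep^j\bG_m,\bY]}(\theta,\xi)=0
\]
for all constants $c_{mj}$. Hence $\mathfrak N$ is invariant under $D$ and under brackets with $\ep^j\bG_m$.

Let $\mathfrak P_j$ be the span of the brackets of at most $j$ tuples $D^r\bG_m$. By the Jacobi identity, $\ep^j\mathfrak P_j\subset\mathfrak N$. Now shrink the ball, so that $\bar\xi\to0$. By (\ref{tangent}), a subsequence of $\psi_{\bar\xi}$ converges to a unit vector $\sum_j\ep^j\psi_j$ with $\psi_j\in\cV_j$. Evaluating at $\theta=0$ and passing to the limit, we obtain
\[
\langle\psi_j,e^{7\cA}\Lambda\bY\rangle=0\quad\hbox{for }\bY\in\mathfrak P_j,\qquad\hbox{where }\Lambda\bY=\sum_{l=0}^6e^{-l\cA}Y_l(0).
\]
The space $\Lambda\mathfrak P_j$ is $\cA$-invariant, because $\Lambda D=-\cA\Lambda$. If it contains $\cV_j$ for each $j$, then every $\psi_j$ vanishes, which is a contradiction.

First, $\Lambda\bG_3=e^{-3\cA}G^0(0)$, which settles $j=1$. Next, with $P_r=D^rg_1$ and $Q_r=\frac12D^rg_2$,
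\begin{align*}
[D^r\bG_{l-1},D^s\bG_{l+1}]&=[Q_r,Q_s]^{[l]},\qquad l=2,3,4,\\
[D^r\bG_3,D^s\bG_3]&=[Q_r,Q_s]^{[2]}+[P_r,P_s]^{[3]}+[Q_r,Q_s]^{[4]},\\
[D^r\bG_3,D^s\bG_4]&=[P_r,Q_s]^{[3]}+[Q_r,P_s]^{[4]}.
\end{align*}
So $\mathfrak P_2$ contains the tuples
\begin{equation}\label{three}
[P_r,P_s]^{[3]},\qquad[Q_r,Q_s]^{[3]},\qquad[P_r,Q_s]^{[3]}+[Q_r,P_s]^{[4]}.
\end{equation}
Their images under $e^{3\cA}\Lambda$ are nonzero multiples of the vectors (\ref{V2}), which settles $j=2$.

Finally, $D^r(\bG_3-\bG_5)$ and $D^r\bG_2$ have the entries $P_r$ and $Q_r$, respectively, in place $3$, and both vanish in place $4$. Bracketing (\ref{three}) with them $j-2$ times shows that $Y^{[3]}\in\mathfrak P_j$ for every right-normed bracket $Y$ of $j\ge3$ fields $P_r,Q_r$. Right-normed brackets span all brackets of the same length, so $\Lambda\mathfrak P_j\supset\cV_j$.
\end{proof}

Two consequences of regularity will be used repeatedly. By Theorem \ref{inv}, a concatenation is $k$-regular as soon as its first piece is. Also, if $\xi$ is $k$-regular, the implicit function theorem provides formal maneuvers $\xi[\zeta,\zeta']$, smooth in $(\zeta,\zeta')\in\cO_k^2$ near $(0,\cE_k(\xi))$, such that
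\begin{equation}\label{correct}
\xi[0,\cE_k(\xi)]=\xi,\qquad\Phi_{\xi[\zeta,\zeta']}(\zeta)=\zeta'.
\end{equation}

A maneuver may excite stable modes in a way that cannot be undone in finite time. We therefore aim at the set
\[
\cS_k=\{\zeta\in J_k:\ \varphi_t\zeta\to0\hbox{ as }t\to\infty\}
\]
instead of the origin. It is invariant under $\Delta_c$ and under translations by $\ep^kE_s$.

The set $\cS_k$ consists exactly of the jets of smooth curves in $W_s$ through $0$. In coordinates on $W_s$, the coefficients of such a jet solve a triangular system with Hurwitz diagonal blocks, so they tend to zero. Conversely, by induction on $k$, an element of $\cS_k$ is the jet of such a curve plus a term $\ep^ky$, and (\ref{top}) forces $y\in E_s$. In particular, every element of $\cS_{k-1}$ extends to an element of $\cS_k$.

\begin{theorem}\label{loop}
Assume {\rm(P$_k$)}, or assume $k=2$ together with {\rm(H$_2$)} and {\rm(S)}. Then there is a $k$-regular formal maneuver whose endpoint lies in $\cS_k$.
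\end{theorem}
\begin{proof}
If $a_0\equiv0$, take $\eta$ from Theorem \ref{reg} and follow it by $t\mapsto-\eta(7-t)$. This retraces the trajectory and ends at $0$. Under the other alternative of (P$_k$) we use induction on $k$, the case $k=0$ being trivial. Steps 1--4 form the induction step, and Step 5 treats condition (S).

\emph{Step 1: gaining regularity.} Let $\xi^*$ be $(k-1)$-regular with $\cE_{k-1}(\xi^*)\in\cS_{k-1}$. Take a small $k$-regular $\eta$, and let $\xi$ be $\eta$ followed by
\[
\widetilde\eta=\xi^*[\cE_{k-1}(\eta),\cE_{k-1}(\xi^*)].
\]
Then $\xi$ is $k$-regular and $\cE_{k-1}(\xi)=\cE_{k-1}(\xi^*)$. Hence
\begin{equation}\label{defect}
\cE_k(\xi)=\zeta+\ep^ky,\qquad\zeta\in\cS_k.
\end{equation}
For small $\eta$, variations of the piece $\widetilde\eta$ alone make $\cE_{k-1}$ a submersion into $\cO_{k-1}$. This remains true when further pieces are appended. We must remove the term $\ep^ky$.

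\emph{Step 2: $y\in\cV_k+E_s$.} Let $y_t$ be the component of $e^{t\cA}y$ orthogonal to $\cV_k$. If $y\notin\cV_k+E_s$, then $|y_t|$ is bounded away from zero along a sequence $t\to\infty$. The invariance properties of $\cO_k$ give $\varphi_t\zeta+\ep^ky_t\in\cO_k$. Apply $\Delta_c$ with $c=|y_t|^{-1/k}$, which is bounded along the sequence. As $\cO_k$ is closed, we obtain in the limit a unit vector $y_\infty\perp\cV_k$ with $\ep^ky_\infty\in\cO_k$. By rescaling, $s\ep^ky_\infty\in\cO_k$ for all $s>0$, contradicting (\ref{tangent}).

Absorbing an element of $\ep^kE_s$ into $\zeta$, we may thus assume in (\ref{defect}) that $y\in\cV_k$. Then $\zeta\in\cS_k\cap\cO_k$.

\emph{Step 3: cancelling eigenvalues.} Let $T$ be the duration of $\xi$. For all large $\tau$, uniformly in $|c|\ge1$, the jet $\Delta_{1/c}\varphi_\tau\zeta$ is a small element of $\cO_k$. After $\xi$, wait for a time $\tau$ and then apply
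\[
\Delta_c\big(\xi[\Delta_{1/c}\varphi_\tau\zeta,\cE_k(\xi)]\big).
\]
By (\ref{top}) and (\ref{correct}), the new endpoint is
\[
\Delta_c\zeta+\ep^k(e^{t\cA}+c^kI)y,\qquad t=T+\tau.
\]
It again has the form reached in Step 2.

Let $\lambda$ be an eigenvalue of $\cA$ on $\cV_k/\cV_{k-1}$ with ${\rm Re}\,\lambda\ge0$. We can arrange that $c^k=-e^{t\lambda}$, with $c$ real, $|c|\ge1$ and $t$ as large as needed. If $\lambda$ is not real, take $t\,{\rm Im}\,\lambda$ to be an odd multiple of $\pi$. If $\lambda$ is real, then $k$ is odd by (P$_k$) and (\ref{VV}), and we take $c=-e^{t\lambda/k}$. In both cases $y$ is multiplied by $e^{t\cA}-e^{t\lambda}I$, which has $\cA-\lambda I$ as a factor.

Repeat this for all such eigenvalues, counted with multiplicity. By the Cayley-Hamilton theorem we arrive at $y\in\cV_{k-1}+E_s$. After absorbing the stable part into $\zeta$, we have (\ref{defect}) with $y\in\cV_{k-1}$.

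\emph{Step 4: removing $y\in\cV_{k-1}$.} For $k=1$ there is nothing to do. For $k\ge2$, the jets $\cE_{k-1}(\xi)-s\ep^{k-1}y$ lie in $\cO_{k-1}$. Varying only the piece $\widetilde\eta$, we reach them for small $s$ by a smooth family $\xi^s$ with $\xi^0=\xi$. Thus, for real $s$ and $\ep$ near zero,
\[
\Phi_{\xi^s(\ep)}(0)=\zeta(\ep)+\ep^ky-s\ep^{k-1}y+O(|s||\ep|^k+|\ep|^{k+1}).
\]
Set $s=\ep$ and take the Taylor polynomial of degree $k$ of $\ep\mapsto\xi^\ep(\ep)$. This formal maneuver ends at $\zeta\in\cS_k$. It is $k$-regular because it still begins with $\eta$.

\emph{Step 5: $k=2$ under {\rm(H$_2$)} and {\rm(S)}.} The map $\cE_1$ is linear, so by Theorem \ref{reg} the zero maneuver of duration $7$ is $1$-regular. Step 1, applied to it, gives a $2$-regular $\xi$ with $\cE_2(\xi)=\ep^2y_0$. Let $\mathcal D$ be the set of all $y$ such that $\ep^2y$ is the endpoint of a formal maneuver, and put
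\[
E=\cR/(\cV_1+E_s)\cong\R^n/(V_1+E_s).
\]
By regularity, $\mathcal D$ contains a neighborhood of $y_0$ in $y_0+\cV_2$. So it spans $E$, by (H$_2$). The real left eigenvectors of $\cA$ on $E$ are the critical rows $\ell$.

We claim that each critical $\ell$ is negative somewhere on $\mathcal D$. Let $\chi$ be the characteristic polynomial of $A$, and let $v=\chi(d/dt)\phi$ with $\phi\in C_c^\infty(1,T-1)$. The entries of $\chi(s)\Gamma(s)$ are polynomial in $s$ and affine in $\cosh s$. The linear response $W$ is therefore supported in $(0,T)$. So $\cE_2(\ep v')=\ep^2y$, where
\[
y=\int_0^Te^{(T-t)A}a^{(2)}(W,W)\,dt\in\R^n.
\]
By (\ref{planch}), $\ell y$ has the sign of $\int\Pi_\ell(\omega)|\chi\widehat\phi|^2(\lambda/2+i\omega)\,d\omega$. Choose $\omega_0$ with $\Pi_\ell(\omega_0)<0$, and take
\[
\phi(t)=e^{\lambda t/2}\cos(\omega_0t)\,\beta(t/\nu),\qquad0\ne\beta\in C_c^\infty(1,2),\quad T=2\nu+1.
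\]
As $\nu\to\infty$, the function $|\widehat\phi|^2$ concentrates at $\pm\omega_0$, with rapidly decreasing tails. Since $\Pi_\ell|\chi|^2$ is even, continuous and of polynomial growth, $\ell y<0$ for large $\nu$. This proves the claim.

The critical rows of norm one form a compact set. Hence there are $y_1,\dots,y_m\in\mathcal D$ that span $E$ and are such that every critical row is negative on one of them. Run the corresponding formal maneuvers in succession, rescaled by $\Delta_{\sqrt{c_i}}$ with $c_i\ge0$, and wait until a total time $\tau$ has elapsed. By (\ref{top}), this block acts on jets $\ep^2y$ by
\[
y\mapsto Ly+\sum_{i=1}^mc_ie^{t_i\cA}y_i,\qquad L=e^{\tau\cA},
\]
where the $t_i$ do not depend on the $c_i$. Choose $\tau$ so that $\lambda\mapsto e^{\tau\lambda}$ is injective on $\sigma(\cA)$. Then $\cA$ and all $e^{t\cA}$ are polynomials in $L$.

Let $\mathcal C\subset E$ be the convex cone generated by the vectors $L^je^{t_i\cA}y_i$, $j\ge0$. Its dual cone is closed and invariant under $\ell\mapsto\ell L$. It contains no line, since the $y_i$ span $E$. If it were nonzero, Brouwer's theorem applied to a compact base would give a left eigenvector of $L$ in it. That would be a critical row which is nonnegative on every $y_i$, and no such row exists. Therefore $\mathcal C=E$, and finitely many powers $j<j_0$ already generate $E$.

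Append $j_0$ blocks to $\xi$, with coefficients chosen to cancel the class of $L^{j_0}y_0$ in $E$. The endpoint is then $\ep^2y$ with $y\in\cV_1+E_s$. Absorb the stable part into $\zeta$ and apply Step 4.
\end{proof}

We can now design the controller. Assume (H$_k$), and let $\bar\xi$ be given by Theorem \ref{loop}, with duration $T_0$ and endpoint $\bar\zeta$. Fix a linear decomposition $y=y'+y''$ of the vectors of $\cR$, with $y'\in\cV_k$ and $y''\in E_s$. Choose $\delta>0$ so small that
\[
\xi_{\zeta,y}=\bar\xi\big[\zeta,\ \bar\zeta-\ep^ke^{T_0\cA}y'\big]
\]
is defined on the compact set $\mathcal Q=\{(\zeta,y)\in\cO_k\times\cR:|\zeta|\le\delta,\ |y|\le\delta\}$. Then fix $T\ge T_0+1$ so large that
\begin{equation}\label{Tlarge}
|\Delta_2\varphi_{T-T_0}\bar\zeta|\le\delta,\qquad2^k|e^{T\cA}y''|\le\delta/2\quad\hbox{for }|y|\le\delta,
\end{equation}
and regard $\xi_{\zeta,y}$ as having duration $T$. For a number $\rho>0$ put
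\[
\mathcal B(\rho)=\{\zeta(\rho)+\rho^ky:\ (\zeta,y)\in\mathcal Q\}\subset\cR.
\]
This set contains the ball of radius $\delta\rho^k$ in $\cR$ and lies in a ball of radius $O(\rho)$.

Fix a small $\rho_0>0$. For $Z\ne0$ in $\bigcup_{i\ge0}\mathcal B(2^{-i}\rho_0)$, let $\rho(Z)$ be the smallest of the numbers $2^{-i}\rho_0$ with $Z\in\mathcal B(\rho(Z))$. Select a representation $Z=\zeta(\rho(Z))+\rho(Z)^ky$ and define the maneuver $\mathcal K(Z)=\xi_{\zeta,y}(\rho(Z))$. Set $\rho(0)=0$ and $\mathcal K(0)=0$. With the sampling times $t_j=4+jT$, the controller is
\begin{equation}\label{ctrl}
u(t)=-w_t(1,t)+\kappa(t),\qquad
\kappa(t)=\left\{\begin{array}{ll}0,&0\le t<4,\\ \mathcal K(Z_j)(t-t_j+1),&t_j\le t<t_{j+1},\end{array}\right.
\end{equation}
where $Z_j=(X(t_j),w(1,t_j),w(1,t_j))$.

\begin{theorem}\label{suff}
Assume {\rm(H$_k$)}. Assume also either {\rm(P$_k$)}, or $k=2$ and {\rm(S)}. If $\rho_0$ is small enough, then for every sufficiently small initial state the closed loop (\ref{plant}), (\ref{ctrl}) with $F=0$ has a unique solution in $C([0,\infty);\R^n\times\mathbb H)$. It satisfies (\ref{goal}) with $\alpha=1/k$ and $\gamma=(\ln2)/T$.
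\end{theorem}
\begin{proof}
By (\ref{top}), (\ref{correct}) and Taylor's formula, uniformly on $\mathcal Q$,
\[
\Phi_{\xi_{\zeta,y}(\rho)}\big(\zeta(\rho)+\rho^ky\big)=(\Delta_2\varphi_{T-T_0}\bar\zeta)(\rho/2)+(\rho/2)^k\big[2^ke^{T\cA}y''+O(\rho)\big].
\]
All terms lie in $\cR$. By (\ref{Tlarge}), this point belongs to $\mathcal B(\rho/2)$ for $\rho\le\rho_0$, if $\rho_0$ is small.

By (\ref{traces}), the boundary condition reads $\xi(t+1)=\kappa(t)$. This determines the solution successively on the sampling intervals. The string is at rest on each interval $[t_j-1,t_j]$, and $Z_{j+1}=\Phi_{\mathcal K(Z_j)}(Z_j)$. Hence $\rho(Z_{j+1})\le\rho(Z_j)/2$.

Gronwall's inequality gives $\|\cX(t)\|\le M_1\|\cX(0)\|$ on $[0,4]$, and $\rho(Z_0)\le2(|Z_0|/\delta)^{1/k}$. Both $|Z_j|$ and $\|\mathcal K(Z_j)\|_{L^2}$ are $O(\rho(Z_j))$. So on $[t_j,t_{j+1}]$,
\[
\|\cX(t)\|\le M_2\,\rho(Z_j)\le M_3\,2^{-j}\|\cX(0)\|^{1/k},
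\]
which is the assertion.
\end{proof}

The converse requires no parity condition.

\begin{theorem}\label{nec}
Suppose that the cascade (\ref{plant}) is $\alpha$-stabilizable.\\
{\rm(i)} If $\alpha>1/(k+1)$, then {\rm(H$_k$)} holds.\\
{\rm(ii)} If $\alpha>1/3$, then {\rm(H$_2$)} and {\rm(S)} hold.
\end{theorem}
\begin{proof}
Fix $\mu\in(0,\gamma)$ such that the eigenvalues of $A$ on $E_s$ have real part less than $-\mu$. Let $L^2_\mu$ and $H^1_\mu$ consist of the functions whose products with $e^{\mu t}$ lie in $L^2(0,\infty)$ and $H^1(0,\infty)$, respectively. We use only initial states in $\cR$, so $\xi$ vanishes for $t\le1$.

(i) Suppose that (H$_k$) fails. Choose fields $Y_i\in\fL_{m_i}$, $m_i\le k$, such that for each $j\le k$ the vectors $Y_i(0)$ with $m_i\le j$ form a basis of $(\cV_j+E_s)/E_s$. The points $\exp(\sum_ic_iY_i)(0)$, for small $c_i$, form a submanifold $N\subset\cR$. Extend $N$ to a submanifold $\Sigma$ of $\R^{n+2}$ with $T_0\Sigma\oplus E_s=\R^{n+2}$. Since $E_s\subset\cR$, the intersection $\Sigma\cap\cR$ is transversal, and
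\begin{equation}\label{dim}
\dim(\Sigma\cap\cR)=\dim\cR-\dim E_s>\dim N.
\end{equation}

The operator $d/dt-\cA:H^1_\mu\to L^2_\mu$ is onto, with kernel $\{e^{t\cA}y:y\in E_s\}$. The right side of (\ref{Z}) is a smooth map from $H^1_\mu\times L^2_\mu$ to $L^2_\mu$. By the implicit function theorem, for each small $\xi\in L^2_\mu$ there is a unique small solution $Z\in H^1_\mu$ of (\ref{Z}) with $Z(0)\in\Sigma$. Its initial value $h(\xi)=Z(0)$ is smooth in $\xi$. We claim that
\begin{equation}\label{flat}
{\rm dist}(h(\xi),N)=O\big(\|\xi\|_{L^2_\mu}^{k+1}\big).
\end{equation}
Let $\pi$ be a submersion with zero set $N$. We must show that the Taylor polynomial of degree $k$ of $\pi\circ h$ vanishes. By homogeneity and density, it suffices to show that $\pi(h(\ep\eta))=O(\ep^{k+1})$ for all small maneuvers $\eta$ of any fixed duration $T$.

Since $e^{T\cA}T_0\Sigma$ is complementary to $E_s$, the condition $\Phi_{\ep\eta}(Z_0)\in W_s$ is a nondegenerate equation for $Z_0\in\Sigma$. By uniqueness, its solution is $h(\ep\eta)$. Any smooth curve in $\Sigma$ through $0$ that solves this equation up to $O(\ep^{k+1})$ therefore has the same jet as $h(\ep\eta)$. We find such a curve in $N$.

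The jets
\[
\exp\Big(\sum_i\sum_{j=m_i}^kc_{ij}\ep^jY_i\Big)(0),\qquad c_{ij}\hbox{ small},
\]
are jets of curves in $N$, and they form a submanifold $\mathcal N$ of $\cO_k$. The local stable manifold $\cO_k^s$ of the flow $\varphi_t$ on $\cO_k$ lies in $\cS_k$. Its tangent space at $0$ is $\bigoplus_j\ep^j(\cV_j\cap E_s)$, which is complementary to $T_0\mathcal N$ in $T_0\cO_k$. Thus $\varphi_T\mathcal N$ meets $\cO_k^s$ transversally at $0$. By Theorem \ref{inv}, $\Phi_{\ep\eta}\mathcal N$ is a small perturbation of $\varphi_T\mathcal N$ inside $\cO_k$ when $\eta$ is small, so it also meets $\cO_k^s$. Elements of $\cS_k$ are jets of curves in $W_s$. This gives the required curve and proves (\ref{flat}).

By (\ref{dim}), there are $c>0$ and points $0\ne Z_0\in\Sigma\cap\cR$ tending to $0$ with ${\rm dist}(Z_0,N)\ge c|Z_0|$. A trajectory from $Z_0$ that satisfies (\ref{goal}) has $\|Z\|_{H^1_\mu}+\|\xi\|_{L^2_\mu}=O(|Z_0|^\alpha)$. Hence $Z_0=h(\xi)$, and (\ref{flat}) gives $|Z_0|=O(|Z_0|^{\alpha(k+1)})$. This is impossible when $\alpha(k+1)>1$.

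(ii) Condition (H$_2$) follows from (i). We may assume $1/3<\alpha\le1/2$. If (S) fails, there is a critical $\ell$ with $\Pi_\ell\ge0$, after replacing $\ell$ by $-\ell$ if necessary. Start from the zero string and $X(0)=r\ell^T$, with $r>0$ small. Take a trajectory satisfying (\ref{goal}) and put $\ep=r^\alpha$, so that $r\le\ep^2$. Then $X$ and $v$ are $O(\ep)$ in $H^1_\mu$.

Multiply the ODE by $e^{-\lambda t}\ell$ and integrate over $(0,\infty)$. The linear interconnection terms contribute $\ell b\,\widehat v(\lambda)=0$. Since $a$ is affine in $\dot q$, its Taylor remainder after order two is $O(|Z|^2|W|)$. Thus
\begin{equation}\label{second}
-r|\ell|^2=\int_0^\infty e^{-\lambda t}\ell\,a^{(2)}(W,W)\,dt+O(\ep^3).
\end{equation}
Consider the bounded linear operator $(X,v)\mapsto(\dot X-a'(0)W,\,X(0))$, defined on pairs in $H^1_\mu$ with $v=0$ for $t\le1$. Its range has finite codimension in $L^2_\mu\times\R^n$ and is therefore closed. Our trajectory has an image of size $O(\ep^2)$, so it lies within $O(\ep^2)$ of the kernel. On the kernel, the integral in (\ref{second}) is nonnegative by (\ref{planch}). Replacing the trajectory by the nearby element of the kernel changes that integral by $O(\ep^3)$. Hence $r=O(r^{3\alpha})$ as $r\to0$, a contradiction.
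\end{proof}

\begin{remark}\rm
Theorems \ref{suff} and \ref{nec} give the following classification.

For every cascade, $1$-stabilizability is equivalent to (H$_1$), and $1/2$-stabilizability is equivalent to (H$_2$) and (S) together.

If (P$_k$) holds for all $k$, the cascade is $\alpha$-stabilizable for some $\alpha$ exactly when some (H$_k$) holds. The best exponent is then $1/k$ for the least such $k$. This applies when $a_0\equiv0$. It applies when ${\rm rank}(\lambda I-A,b)=n$ for all real $\lambda\ge0$, since $A$ then has no eigenvalue in $[0,\infty)$ on $\R^n/V_1$. It also applies when $a(-W)=-a(W)$. In that case the reflection $Z\mapsto-Z$ preserves $g_0$ and reverses $g_1$ and $g_2$, so $V_j=V_{j-1}$ for even $j$.

For the linear system of \cite{MT}, all $V_k$ equal $V_1$, and the criterion is stabilizability of $(A,b)$.
\end{remark}

\begin{remark}\rm
In the following examples $b=0$, and the linear test fails.

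(a) Let $\dot X=q_1\dot q_2-q_2\dot q_1$. With independent inputs this is the controllable nonholonomic integrator. Here the two terms in the second line of (\ref{V2}) cancel, and every $V_k$ is zero. No exponent is attainable through the string.

(b) Let $\dot X=(\cos q_1,\sin q_1)^T\dot q_2$. This is a unicycle steered by one end of a torsional shaft and driven by the other. We find $V_2=\{0\}$, $V_3=\R\times\{0\}$ and $V_4=\R^2$. One boundary torque stabilizes it locally, and the best exponent is $1/4$.

(c) Let $\dot X=i\pi X+q_1+q_2+c_1q_1^2+c_2q_2^2+c_3q_1q_2$ in $\mathbb C\cong\R^2$. The contribution of $c_3$ to (\ref{V2}) carries the factor $1+e^{-i\pi}=0$. The best exponent is $1/2$ if $(c_1,c_2)\ne(0,0)$, and no exponent is attainable otherwise.

(d) Let $\dot X=\lambda X+q_2^2-cq_1^2$ with $\lambda\ge0$. Then $V_2=\R$ for every $c$, and $\Pi_1(\omega)=\sinh^2(\lambda/2)+\cos^2\omega-c$. This gives the interval stated in the introduction. It also shows that (H$_k$) alone is not sufficient in general.
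\end{remark}

\section{Stabilization with disturbance ($F(t)\ne0$)}

We now allow an unknown total disturbance and use only the three measurements in (\ref{plant}). {\bf In this section $(A,C)$ is observable and the hypotheses of Theorem \ref{suff} hold.} We use a disturbance estimator of the type in \cite{FG,MT}, with both tuning parameters equal to one:
\begin{equation}\label{est}
\left\{\begin{array}{l}
z_{tt}=z_{xx},\quad z_x(0,t)=z_t(0,t)-w_t(0,t),\\
z_x(1,t)=-[z(1,t)-w(1,t)]+u(t),\\
p_{tt}=p_{xx},\quad p_x(0,t)=p_t(0,t),\quad p(1,t)=z(1,t)-w(1,t).
\end{array}\right.
\end{equation}
The errors $\widehat z=z-w$ and $\widehat p=p-\widehat z$ solve the wave equation with
\begin{equation}\label{err}
\left\{\begin{array}{ll}
\widehat z_x(0,t)=\widehat z_t(0,t),&\widehat z_x(1,t)=-\widehat z(1,t)-F(t),\\
\widehat p_x(0,t)=\widehat p_t(0,t),&\widehat p(1,t)=0.
\end{array}\right.
\end{equation}
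It follows that
\begin{equation}\label{Fest}
F(t)+p_x(1,t)+p(1,t)=\widehat p_x(1,t).
\end{equation}
The quantity $\widehat p_t-\widehat p_x$ travels to the right and has zero inflow. Hence $\widehat p_x(1,t)=(\widehat p_x-\widehat p_t)(1-t,0)$ for $t<1$, and $\widehat p_x(1,t)=0$ for $t>1$.

The ODE state is needed only at the sampling times. If the string rests at height $c$ during $[t_j-1,t_j]$, then $\dot X=a_0(X,c,c)$ on that interval. In that case
\[
m_j=\int_{-1}^0e^{sA^T}C^TCX(t_j+s)\,ds
\]
is a smooth function of $(X(t_j),c)$. Its derivative in $X(t_j)$ at the origin is an observability Gramian, which is invertible. So there is a smooth map $\Theta$, independent of $j$, with $X(t_j)=\Theta(m_j,c)$ near the origin.

Define $\kappa$ as in (\ref{ctrl}), with $X(t_j)$ replaced by $\Theta(m_j,w(1,t_j))$. The output feedback is
\begin{equation}\label{out}
u(t)=U(t)+p_x(1,t)+p(1,t),\qquad
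U(t)=\left\{\begin{array}{ll}0,&t<1,\\ \frac12[\kappa(t)-w_t(0,t-1)],&t\ge1.\end{array}\right.
\end{equation}
As in \cite{MT}, the law (\ref{out}) is a boundary relation for the coupled system, and solutions are understood in the finite energy sense.

\begin{theorem}\label{main}
Assume that $(A,C)$ is observable and that the hypotheses of Theorem \ref{suff} hold. There are $M,r>0$ with the following property. Let $f:\mathbb H\to\R$ be continuous and let $d\in L^2_{\rm loc}[0,\infty)$. Let the initial state of (\ref{plant}), (\ref{est}) have norm $r_0\le r$ in $\R^n\times\mathbb H^3$, with $p(1,0)=z(1,0)-w(1,0)$. Then the closed loop under (\ref{out}) has a unique solution in $C([0,\infty);\R^n\times\mathbb H^3)$, and
\[
\|\cX(t)\|\le M\,r_0^{1/k}\,2^{-t/T},\qquad t\ge0.
\]
If $d$ is bounded, then $(z,z_t,p,p_t)$ is bounded in $\mathbb H^2$.
\end{theorem}
\begin{proof}
We work in the variables $(X,w,\widehat p,\widehat z)$, in which the closed loop is triangular. The $\widehat p$-system is autonomous and has a unique finite energy solution. By (\ref{Fest}) and (\ref{out}), the boundary condition of the plant is $w_x(1,t)=U(t)+\widehat p_x(1,t)$, which contains neither $f$ nor $d$. By (\ref{traces}) it reads
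\[
\xi(t+1)=\xi(t-1)+2\widehat p_x(1,t)\quad(0<t<1),\qquad\xi(t+1)=\kappa(t)\quad(t>1).
\]
Thus $\|\cX(t)\|=O(r_0)$ on $[0,4]$, and the string is at rest on $[3,4]$.

For small $r$, induction on $j$ shows that the string is at rest on $[t_j-1,t_j]$, that $\Theta$ returns the exact value $X(t_j)$, and that the next maneuver is the one prescribed by (\ref{ctrl}). The proof of Theorem \ref{suff} then gives existence, uniqueness and the estimate for $\cX$.

Consequently $F$ is a well-defined function in $L^2_{\rm loc}$. The $\widehat z$-system is solved along characteristics, and at $x=1$ it reduces to
\[
\frac{d}{dt}\widehat z(1,t)=-\widehat z(1,t)-F(t)+(\widehat z_t-\widehat z_x)(1,t).
\]
The last term is given by the initial data for $t<1$ and vanishes for $t>1$. This determines $\widehat z$ uniquely, and $\widehat z(x,t)=\widehat z(1,t+x-1)$ for $t\ge2$. The functions $z=w+\widehat z$, $p=\widehat p+\widehat z$ and $u=U+\widehat p_x(1,\cdot)-F$ then solve the closed loop.

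The trajectory $(w,w_t)$ is continuous and convergent, so $f$ is bounded along it. If $d$ is bounded, then $F$ is bounded. Hence $\widehat z(1,t)$ and its derivative are bounded for $t>1$, and $(\widehat z,\widehat z_t)$ is bounded in $\mathbb H$. Since $\widehat p$ vanishes for $t\ge2$, the last assertion follows.
\end{proof}

\begin{remark}\rm
The case $F=0$ is included in Theorem \ref{main}, so Theorem \ref{nec} still applies. When $(A,C)$ is observable, the criteria and best exponents found in Section 2 are therefore unchanged by the disturbance and by the restriction to three measurements. These are the measurements of \cite{MT}. Unlike in \cite{BK,Cai,Ponomarev}, no stabilizing feedback for an auxiliary system has to be supplied.
\end{remark}

\section{Concluding remarks}

We have given Hautus tests of all orders for a smooth nonlinear ODE-wave cascade with four interconnections. They are always necessary for the corresponding exponents. Under the parity condition they are also sufficient, and they determine the best exponent. The exponents $1$ and $1/2$ are characterized for every cascade. When the linearized ODE is observable, the same exponents are attained by output feedback with matched disturbances.

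The results are local. The map $\mathcal K$ comes from the implicit function theorem and may be discontinuous, and no robustness to measurement noise or loop delay is asserted. When the parity condition fails, we have no complete criterion for exponents $\alpha\le1/3$. That case remains open.

\end{document}
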